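# The Price of Truncation in Hypergraph Clustering with Many Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information is lost when a $d$-uniform hypergraph is replaced by its similarity matrix, which is the first step of the CRTMLE algorithm of Lee, Kim and Chung. For $k$ communities of size $s=n/k$ and edge probabilities $q<p\le 1/2$, the threshold for exact recovery from this matrix is, up to polylogarithmic factors,
$$s^{d-1}(p-q)^2\approx p+\min\Big\{k^{d-2}q,\ (n^{d-2}q)^{\binom d2}\Big\}.$$
This holds for every $d\ge3$, every number of communities and every density. The converse is unconditional and applies to all estimators. For sufficiently dense hypergraphs we locate the threshold up to a constant factor. When $p\asymp q$, it is then the first term of the guarantee for CRTMLE. The threshold is not monotone in the density: with $p/q$ fixed, adding edges can make recovery impossible. We obtain the corresponding threshold for truncation of the likelihood at every degree.

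## I. Introduction

Many hypergraph clustering methods begin by counting, for each pair of nodes, the edges that contain both. They then work only with the resulting *similarity matrix*.

Lee, Kim and Chung [1] derive this step by truncating the likelihood of the hypergraph stochastic block model at degree two. Their algorithm, CRTMLE, solves a semidefinite relaxation of the truncated problem. For $k$ communities of equal size $s$, their Theorem 4.1 gives exact recovery when
$$s^{d-1}(p-q)^2\gtrsim k^{d-2}p\,(\log n+k).\tag{1}$$
They note that no converse is known for general parameters.

With the whole hypergraph and unlimited computation, $s^{d-1}(p-q)^2\gtrsim p\log n$ suffices. In this paper we ask how much of the gap between this condition and (1) can be closed once the hypergraph has been truncated.

### A. Main Contributions

Let $\rho=n^{d-2}q$. We prove that, up to polylogarithmic factors, recovery from the similarity matrix is possible if and only if
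$$s^{d-1}(p-q)^2\gtrsim p+\min\Big\{k^{d-2}q,\ \rho^{\binom d2}\Big\}.\tag{2}$$
For $p\asymp q$ this gives three regimes.

| Density | Factor lost by truncation | Statistic attaining the threshold |
|---|---|---|
| $\rho\le n^{-2/(d+1)}$ | $1$ | clique counts |
| $n^{-2/(d+1)}\le\rho\le s^{-2/(d+1)}$ | $(n\rho^{(d+1)/2})^{d-2}$ | clique counts |
| $\rho\ge s^{-2/(d+1)}$ | $k^{d-2}$ | sums of entries |

Thus the factor $k^{d-2}$ in (1) is unavoidable in the third regime and can be improved in the other two. The middle regime is visible at this scale only when $k$ grows.

Our main tool is a bound on the total variation distance between the similarity matrices of two inhomogeneous random hypergraphs (Theorem 5.1). It assumes no block structure.

Section II sets up the problem and Section III describes the estimator. Section IV states the results and Section V proves them, with technical arguments in the appendices. Section VI lists what remains open.

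### B. Related Works

*1) Graph Clustering.* For $d=2$ nothing is truncated. Chen and Xu [2] determined the statistical limit with a growing number of communities. Up to logarithmic factors it is $s(p-q)^2\approx p$.

*2) Hypergraph Clustering.*

**Recovery from the similarity matrix.** Kim, Bandeira and Goemans [3] introduced truncate-and-relax for two communities. Gaudio and Joshi [4] showed that semidefinite and spectral methods attain the threshold of minimum bisection on the similarity matrix. Alaluusua and Vinay Kumar [5] study a planted clique observed through the same matrix.

**Reconstruction from projections.** Bresler, Guo and Polyanskiy [6] showed that at logarithmic degrees the hypergraph can be rebuilt from its projection, so nothing is lost there.

The work closest to ours is by Bresler, Guo, Polyanskiy and Yao [7]. For a hypergraph without communities, they locate the threshold for partial reconstruction at $\rho=n^{-2/(d+1)}$ and prove that the posterior overlap is $o(1)$ above it. The clique probability $q+\rho^{\binom d2}$ and an entropy comparison between a hypergraph and its projection both appear there. To obtain (2) we need the correct polynomial rate of decay, for overlaps of every size.

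**Techniques.** We amplify a weak entropy estimate using subinstances that form a sunflower. Abbe and Sandon [8] use this pattern to amplify the success of decoding Reed–Muller codes. Here it amplifies uncertainty. Our achievability proof uses standard disjoint-occurrence and truncation arguments for subgraph counts [9].

### C. Notations

Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$. All other parameters may vary with $n$, which is assumed large. We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{TV}$ for total variation distance, and $\mathcal E=\binom{[n]}d$.

## II. Problem Setup

Fix $d\ge3$. Let $n=ks$ with $k,s\ge2$, let $0<q<p\le1/2$, and put $\delta=p-q$.

**Definition 2.1 (Balanced model).** The ground truth $\Phi^*$ is a uniformly random partition of $[n]$ into $k$ communities of size $s$. A set of nodes is *homogeneous* if it lies in one community, and *heterogeneous* otherwise. Given $\Phi^*=\Phi$, the weights $W_e$, $e\in\mathcal E$, are independent Bernoulli variables with means
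$$\mu^\Phi_e=q+\delta\,\mathbf 1\{e\text{ is homogeneous}\}.$$

This is the balanced binary case of the weighted model in [1]. A converse for it therefore limits every guarantee for that model.

**Definition 2.2 (Similarity tensor).** For $2\le t\le d-1$, the similarity tensor $\mathbf A$ of order $t$ has entries
$$\mathbf A_T=\sum_{e\supseteq T}W_e,\qquad T\in\tbinom{[n]}t.$$
A set $e\in\mathcal E$ is a *clique* if $\mathbf A_T>0$ for all its $t$-subsets $T$.

The case $t=2$ is the similarity matrix. In general, the log-likelihood of [1] truncated at degree $t$ depends on the data only through $\mathbf A$.

Estimators observe $\mathbf A$ and know the parameters. An estimator is *strongly consistent* if it returns $\Phi^*$ with probability $1-o(1)$. It is *weakly consistent* if the fraction of misclustered nodes tends to zero in probability.

We use the quantities
$$r=\binom dt,\qquad \beta=\frac{r-1}{d-t}\ge1,\qquad \rho=n^{d-t}q,\qquad \kappa=n\min\{1,\rho\}^{\beta},$$
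and the *truncation noise*
$$\nu=\min\{k^{d-t}q,\ \rho^r\}=q\min\{k,\kappa\}^{d-t}.\tag{3}$$
Convexity of $j\mapsto\binom jt$ gives
$$\binom jt\le1+\beta(j-t),\qquad t\le j\le d.\tag{4}$$

## III. Algorithm Description

The estimator tests every set $S$ of $s$ nodes. It takes exponential time and serves to show that the converse is tight. It uses one of two statistics $\xi_T$, indexed by sets $T$ of size $\ell$.

*1) Linear test.* Take $\ell=t$, $\xi_T=\mathbf A_T$ and $\Delta=1$. Every set $S$ is called *light*.

*2) Clique test.* Take $\ell=d$, $\xi_T=\mathbf 1\{T\text{ is a clique}\}$ and $\Delta=d!\lceil\log n\rceil^{d-t}$. A set $S$ is *light* if each of its $t$-subsets lies in at most $\Delta$ cliques contained in $S$.

For either test, let $\pi$ be the mean of $\xi_T$ for homogeneous $T$. Let $\pi-\eta$ be its largest mean for heterogeneous $T$. Put $N=\binom{s-1}{\ell-1}$, and for $U\subseteq S$ define
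$$X(U,S)=\sum_{T\in\binom S\ell}|T\cap U|\,\xi_T.$$

**Algorithm 1.**

1. Use the linear test if $k^{d-t}q\le p+\rho^r$, and the clique test otherwise.
2. Accept an $s$-set $S$ if it is light and $X(\{v\},S)\ge N(\pi-\eta/4)$ for every $v\in S$.
3. Output the accepted sets.

## IV. Main Results

### A. Recovery Thresholds

The constants $c_1,\dots,c_5$ below are positive and depend only on $d$.

**Theorem 4.1 (Threshold at all densities).**

*(a) If $s^{d-1}\delta^2\ge c_1(p+\nu)\log^{d-t+1}n$, then Algorithm 1 is strongly consistent.*

*(b) If $s^{d-1}\delta^2\le(p+\nu)\log^{-c_2}n$, then the laws of $\mathbf A$ given $\Phi^*(1)=\Phi^*(2)$ and given $\Phi^*(1)\ne\Phi^*(2)$ are at total variation distance $o(1)$. In particular, no estimator based on $\mathbf A$ is weakly consistent.*

**Theorem 4.2 (Threshold up to a constant factor).** *Suppose that $\kappa\ge k\log^{c_2}n$, so that $\nu=k^{d-t}q$.*

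*(a) If $s^{d-1}\delta^2\ge c_3\nu\log n$, then Algorithm 1 is strongly consistent. This remains true for arbitrary independent weights in $[0,1]$ with the same means.*

*(b) If $s^{d-1}\delta^2\le c_4\nu\log n$, then every estimator based on $\mathbf A$ returns $\Phi^*$ with probability $o(1)$.*

For $t=2$, the hypothesis of Theorem 4.2 reads $s\min\{1,\rho\}^{(d+1)/2}\ge\log^{c_2}n$.

### B. Comparison with Literature

**Remark 4.1 (Tightness of CRTMLE).** Let $t=2$ and $p\asymp q$ in Theorem 4.2. The first term of (1) is then necessary and sufficient. The largest possible improvement of (1) by any method using the similarity matrix is a factor of order $1+k/\log n$. In particular, CRTMLE is order-optimal among these methods when $k=O(\log n)$, although it loses a factor $k^{d-2}$ against the whole hypergraph.

**Remark 4.2 (More edges can hurt).** Take $d=3$, $t=2$, $k=n^{2/9}$, $q=n^{-a}$ and $p=2q$. The density increases from left to right below.

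| Data | $a>\frac{14}9$ | $\frac{13}9<a<\frac{14}9$ | $\frac{12}9<a<\frac{13}9$ | $0<a<\frac{12}9$ |
|---|---|---|---|---|
| Hypergraph | impossible | possible | possible | possible |
| Similarity matrix | impossible | possible | **impossible** | possible |

Condition (1) requires $a\le10/9$. For general $d$ and $k=n^\chi$, the same alternation occurs whenever
$$\frac{d-1}{2d^2-d-5}<\chi<\frac1{d+1}.$$
To see this, evaluate (2) at $\rho=n^{-2/(d+1)}$ and at $\rho=s^{-2/(d+1)}$. Accidental cliques multiply faster than edges do, and an observer of $\mathbf A$ cannot subsample the edges.

**Remark 4.3 (Efficient methods also pay).** Take $d\ge4$, $p=1/2$, $q=1/n$ and $s=n^{1/6}$. With high probability, every homogeneous $(d-1)$-set lies in at least $s/4$ edges, and every other $(d-1)$-set lies in at most $\log n$. The communities can therefore be read from the hypergraph in polynomial time. By Theorem 4.1(b), no amount of computation recovers them from the similarity matrix.

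## V. Proof of Main Results

### A. Contraction Bound for the Similarity Tensor

We recall the decomposition of the Johnson scheme [10, Ch. 6]. Let $\mathbf M_j$ be the inclusion matrix, so that $(\mathbf M_jh)_T=\sum_{e\supseteq T}h_e$ for $|T|=j$. There is an orthogonal decomposition $\mathbb R^{\mathcal E}=V_0\oplus\dots\oplus V_d$ with the following properties.

- The row space of $\mathbf M_j$ is $V_0\oplus\dots\oplus V_j$, and $\dim V_j=\binom nj-\binom n{j-1}$.
- A matrix that commutes with all permutations of the nodes acts as a scalar on each $V_j$.
- The space $V_j$ contains $\phi_j(e)=\prod_{i=1}^j(\mathbf 1\{2i-1\in e\}-\mathbf 1\{2i\in e\})$.

Put $\theta_j=\binom{n-2j}{d-j}\asymp n^{d-j}$. Direct counting gives $\|\phi_j\|^2=2^j\theta_j$ and $\|\mathbf M_j\phi_j\|^2=2^j\theta_j^2$. Hence $\mathbf M_j^\top\mathbf M_j$ acts on $V_j$ as $\theta_j$.

Let $\Pi_j$ be the projection onto $V_j$, and let $\Pi_{\le t}=\sum_{j\le t}\Pi_j$. Let $P_\mu$ be the law of $\mathbf A$ for independent Bernoulli weights with mean vector $\mu$.

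**Theorem 5.1.** *Suppose that $\kappa\ge1$. Let $\mu,\mu'\in[q/2,(1+q)/2]^{\mathcal E}$ and $h=\mu'-\mu$. Then*
$$\mathrm{TV}(P_\mu,P_{\mu'})^2\le\frac{16}q\Big(\|\Pi_{\le t}h\|^2+\log^{c_5}n\sum_{j=t+1}^d\kappa^{t-j}\|\Pi_jh\|^2\Big).$$

The proof is in Appendix A. We set $c_2=c_5+2$. The lemmas of this section are proved in Appendix B.

**Lemma 5.1.** *Let $\Phi'$ be obtained from $\Phi$ by exchanging two nodes in different communities, and let $g=\mu^{\Phi'}-\mu^\Phi$. Then*
$$\|\Pi_jg\|^2\lesssim\delta^2s^{d-1}k^{j-d}\quad(0\le j\le d),\qquad\|\Pi_{\le t}g\|_\infty\lesssim\delta k^{t-d}.$$

### B. Proof of Theorem 4.1(b)

We first show that an exchange changes the law of $\mathbf A$ by $o(1)$ in total variation.

Suppose that $\nu\le p$. An exchange affects at most $4s^{d-1}$ edges. Each contributes $O(\delta^2/p)$ to the squared Hellinger distance between the laws of the whole hypergraph. The total is $o(1)$.

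Suppose that $\nu>p$. Then $\kappa>1$ by (3). Theorem 5.1 and Lemma 5.1 give
$$\mathrm{TV}(P_{\mu^\Phi},P_{\mu^{\Phi'}})^2\lesssim\frac{s^{d-1}\delta^2\log^{c_5}n}q\sum_{j=t}^d\kappa^{t-j}k^{j-d}\lesssim\frac{s^{d-1}\delta^2\log^{c_5}n}\nu=o(1).$$

Now draw $\Phi$ uniformly subject to $\Phi(1)=\Phi(2)$. Exchange node 1 with a uniformly random node outside its community. By symmetry, the result $\Phi'$ is uniform subject to $\Phi'(1)\ne\Phi'(2)$. Convexity of total variation proves the first claim.

Finally, symmetrize a weakly consistent estimator by randomly relabeling the nodes. It then classifies nodes 1 and 2 correctly with probability $1-o(1)$ under either conditioning. This would distinguish the two laws. ∎

### C. Proof of Theorem 4.2(b)

Put $\gamma=s^{d-1}\delta^2/\nu\le c_4\log n$. The hypothesis gives
$$s^{t-1}\rho\ge\kappa/k\ge\log^{c_2}n.\tag{5}$$

Fix $\Phi$. For each of the $n-s\ge n/2$ nodes $v$ outside the community of node 1, let $\Phi_v$ exchange 1 and $v$. These partitions are distinct. Put $g_v=\mu^{\Phi_v}-\mu^\Phi$ and define a surrogate mean vector
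$$\tilde\mu_v=\mu^\Phi+\Pi_{\le t}g_v.$$

By Lemma 5.1 and (5),
$$\|\Pi_{\le t}g_v\|_\infty^2/q^2\lesssim\gamma/(s^{t-1}\rho)=o(1).$$
So Theorem 5.1 applies to $\mu^{\Phi_v}$ and $\tilde\mu_v$. Their difference is orthogonal to $V_0,\dots,V_t$, whence
$$\mathrm{TV}(P_{\mu^{\Phi_v}},P_{\tilde\mu_v})^2\lesssim\gamma\log^{c_5}n\sum_{j>t}(k/\kappa)^{j-t}=o(1).\tag{6}$$

The product formula for $\chi^2$-divergence, data processing and Lemma 5.1 give
$$1+\chi^2(P_{\tilde\mu_v}\|P_{\mu^\Phi})\le\exp\big(2\|\Pi_{\le t}g_v\|^2/q\big)\le e^{O(\gamma)}\le\sqrt n,$$
provided that $c_4$ is small.

Let $\mathcal D_v$ be the event that the estimator returns $\Phi_v$. These events are disjoint, so the Cauchy–Schwarz inequality yields
$$\frac1{n-s}\sum_vP_{\tilde\mu_v}(\mathcal D_v)\le\frac{n^{1/4}}{n-s}\sum_v\sqrt{P_{\mu^\Phi}(\mathcal D_v)}\le\frac{n^{1/4}}{\sqrt{n-s}}=o(1).$$
By (6), the average success probability over the $\Phi_v$ is $o(1)$. If $\Phi$ and $v$ are uniform, then so is $\Phi_v$. ∎

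### D. Proof of Theorems 4.1(a) and 4.2(a)

Condition on $\Phi^*$. Either hypothesis implies $s\to\infty$. The next two lemmas assume this and concern the test chosen by Algorithm 1.

**Lemma 5.2.** *We have $\eta>0$ and $N\eta^2/\pi\gtrsim s^{d-1}\delta^2/(p+\nu)$.*

**Lemma 5.3.** *Each fixed $s$-set $S$ is light with probability $1-n^{-\omega(1)}$. If $N\eta\ge1$, then for fixed nonempty $U\subseteq S$ and a constant $c>0$,*
$$\mathbb P\Big\{S\text{ is light},\ |X(U,S)-\mathbb EX(U,S)|\ge\tfrac14|U|N\eta\Big\}\le2\exp\Big(-\frac{c|U|N\eta^2}{\Delta\pi}\Big).\tag{7}$$
*For the linear test, this holds for arbitrary independent weights in $[0,1]$.*

We claim that the right side of (7) is at most $2n^{-4|U|}$ when $c_1,c_3$ are large. By Lemma 5.2, it suffices that $s^{d-1}\delta^2/(p+\nu)$ exceed a large multiple of $\Delta\log n$. This also gives $N\eta\ge N\eta^2/\pi\ge1$.

For Theorem 4.1(a) this is the hypothesis. In Theorem 4.2(a) the linear test is used, so $\Delta=1$, and the requirement is immediate if $p\le2\nu$. If $p>2\nu$, then $\delta\ge p/2$, and (5) gives
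$$\frac{s^{d-1}\delta^2}{p+\nu}\gtrsim s^{d-1}\nu=s^{t-1}\rho\ge\log^2n.$$

If $S$ is a community and $v\in S$, then $\mathbb EX(\{v\},S)=N\pi$. A union bound over $v$ shows that all communities are accepted with probability $1-o(1)$.

Let $S$ be any other $s$-set. Choose a community $C$ that maximizes $|S\cap C|$, and put $U=S\setminus C$ and $u=|U|\ge1$. The community of any $v\in U$ occupies at most half of $S$. Hence at least half of the $\ell$-subsets of $S$ containing $v$ are heterogeneous, and
$$\mathbb EX(U,S)\le uN(\pi-\eta/2).$$
Acceptance requires that $S$ be light and that $X(U,S)\ge uN(\pi-\eta/4)$. By (7), this has probability at most $2n^{-4u}$.

At most $kn^{2u}$ sets have a given value of $u$. The probability of any false acceptance is therefore at most $2k\sum_{u\ge1}n^{-2u}=O(1/n)$. ∎

The same argument with $\ell=d$ and $\xi_T=W_T$ gives the condition $s^{d-1}\delta^2\gtrsim p\log n$ quoted in Section I for the whole hypergraph.

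## VI. Conclusion

We found the recovery threshold after truncation at any degree, for all densities and all numbers of equal-sized communities.

Several questions remain open. Outside Theorem 4.2 our bounds differ by logarithmic factors. The clique test is analyzed only for binary weights, and we have not determined the threshold for unequal sizes. We also make no claim about whether the second term of (1) can be removed in polynomial time.

## Appendix A: Proof of Theorem 5.1

The proof has three steps.

1. We reduce the problem to a covariance matrix in a model with no communities.
2. We bound the posterior probability of each edge in that model.
3. We deduce bounds on the eigenvalues of the covariance matrix.

Throughout, $\kappa\ge1$ implies $\rho\ge1/n$ and $q\ge n^{-d}$.

We first record a counting estimate. A *cover* of a family $\mathcal T$ of $t$-sets is a family $\mathcal F\subseteq\mathcal E$ such that each member of $\mathcal T$ lies in a member of $\mathcal F$.

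**Lemma A.1.** *Let $0\le\mu_f\le q+\delta\mathbf 1\{f\text{ is homogeneous}\}$, where $\delta=0$ is allowed. Let $z\le1$ satisfy $\max\{\rho,s^{d-t}\delta\}\le z$ and $\max\{q,\delta\}\le z^r$. Then*
$$\sum_{f\supseteq T}\mu_f\le2z^{\binom{|T|}t}\qquad(t\le|T|\le d).\tag{8}$$
*Moreover, for every $e\in\mathcal E$ and $\mathcal T\subseteq\binom et$,*
$$\sum_{\mathcal F\text{ a minimal cover of }\mathcal T}\ \prod_{f\in\mathcal F}\mu_f\lesssim z^{|\mathcal T|}.\tag{9}$$

*Proof.* Put $j=|T|$ and $a=(j-t)/(d-t)$. The left side of (8) is at most
$$n^{d-j}q+s^{d-j}\delta=\rho^{1-a}q^a+(s^{d-t}\delta)^{1-a}\delta^a\le2z^{1+\beta(j-t)}.$$
Now apply (4).

The members $f$ of a minimal cover have distinct traces $f\cap e$, each of size at least $t$. These traces satisfy $\sum_f\binom{|f\cap e|}t\ge|\mathcal T|$. There are $O(1)$ possible sets of traces, and by (8) each contributes $O(z^{|\mathcal T|})$. ∎

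### A. Reduction to a Symmetric Model

Let $R_e\sim\mathrm{Bern}(1/2)$ and $B_e\sim\mathrm{Bern}(q)$, $e\in\mathcal E$, all be independent. Let $\mathbf A^0$ be the similarity tensor of the weights $R_eB_e$. Define
$$Y=(R,\mathbf A^0),\qquad L_e=\frac{\mathbb P\{B_e=1\mid Y\}}q,\qquad\Sigma=\mathrm{Cov}(L).$$
We have $\mathbb EL_e=1$ and $L_e\le1/q$. Also $L_e=1$ whenever $R_e=0$.

Let $\bar\mu$ lie on the segment from $\mu$ to $\mu'$. The assumed range of the means allows us to take further independent variables $B'_e\sim\mathrm{Bern}(2\bar\mu_e-q)$. Then
$$W_e=R_eB_e+(1-R_e)B'_e$$
are independent Bernoulli variables with means $\bar\mu_e$. Changing the mean of each $B_e$ to $q+2\varepsilon h_e$ changes the mean vector of $W$ to $\bar\mu+\varepsilon h$.

For any event $\mathcal D$, it follows that
$$\begin{aligned}\frac{\mathrm d}{\mathrm d\varepsilon}P_{\bar\mu+\varepsilon h}(\mathcal D)\Big|_{\varepsilon=0}&=\mathbb E\Big[\mathbf 1\{\mathbf A\in\mathcal D\}\sum_e\frac{2h_e(B_e-q)}{q(1-q)}\Big]\\&=\frac2{1-q}\,\mathbb E\big[\mathbf 1\{\mathbf A\in\mathcal D\}\langle h,L-\mathbf 1\rangle\big].\end{aligned}$$
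The second equality holds because $\mathbf A$ is a function of $(Y,B')$ and $B'$ is independent of $(R,B)$. Applying Cauchy–Schwarz and integrating along the segment gives
$$\mathrm{TV}(P_\mu,P_{\mu'})^2\le16\,h^\top\Sigma h.$$

By symmetry, $\Sigma$ acts on $V_j$ as a scalar $\lambda_j\ge0$. Conditional expectation reduces variance, so $\Sigma\preceq\mathrm{Cov}(B/q)$ and $q\lambda_j\le1$. It remains to prove that
$$q\lambda_j\le\kappa^{t-j}\log^{O(1)}n\qquad(t<j\le d).\tag{10}$$

### B. Bound on the Posterior

A nonnegative integer variable with mean $x$ has entropy at most $\psi(x)=x\log(1+1/x)+\log(1+x)$. The $B_e$ are independent of each other and of $R$. Writing $I$ for mutual information and $H$ for entropy, we therefore have
$$q\binom nd\mathbb E[L_e\log L_e]\le\sum_fI(B_f;Y)\le I(B;Y)\le H(\mathbf A^0)\le\binom nt\,\psi\Big(\frac q2\binom{n-t}{d-t}\Big).\tag{11}$$

**Lemma A.2.** *There is $K$ with $1\le K\le(1+1/\rho)^r\log^{O(1)}n$ such that $\mathbb P\{L_e>K\}=n^{-\omega(1)}$.*

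*Proof.* Put
$$m=\lceil\log^3n\rceil,\qquad n'=d+\Big\lfloor\frac{n-d}m\Big\rfloor,\qquad\rho'=\frac q2\binom{n'-t}{d-t}\gtrsim\frac\rho{m^{d-t}}.$$
Let $b=r\log(1+1/\rho')+r+2$ and $K=8me^b$. Then $b=O(\log n)$, and $K$ has the stated size. If $qe^b>1/2$, then $L_e\le1/q\le K$ always. So assume $qe^b\le1/2$.

*A weak estimate.* Consider the symmetric model on $n'$ nodes, including those of $e$. Let $Q_i$ be the law of its observation given $R_e=1$ and $B_e=i$. Let $\bar Q=qQ_1+(1-q)Q_0$.

In that model, $\mathbb E[L_e\log L_e]=\frac12D_{\mathrm{KL}}(Q_1\|\bar Q)$. Apply (11) with $n'$ in place of $n$, and use $\binom{n'}t\rho'=\frac q2r\binom{n'}d$. We obtain
$$D_{\mathrm{KL}}(Q_1\|\bar Q)\le r\psi(\rho')/\rho'\le b-2.$$

Since $x\log(1/x)\le1$, the negative part of $\log(Q_1/\bar Q)$ has $Q_1$-mean at most 1. Its positive part thus has mean at most $b-1$. By Markov's inequality, the set $\mathcal G=\{y:Q_1(y)\le e^b\bar Q(y)\}$ has $Q_1(\mathcal G)\ge1/b$. Because $qe^b\le1/2$,
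$$Q_1(y)\le2e^bQ_0(y)\qquad(y\in\mathcal G).\tag{12}$$

*Amplification.* Return to $n$ nodes. Choose sets $U_1,\dots,U_m$ of size $n'$ whose pairwise intersections all equal $e$. Let $Y_l$ be the observation formed from the edges inside $U_l$. Write $\mathbb P_i$ for probability given $R_e=1$ and $B_e=i$.

Different sets $U_l$ share no edge other than $e$. Hence under $\mathbb P_i$ the $Y_l$ are independent with law $Q_i$.

For each $l$, the full observation $Y$ is a function of $Y_l$ and the variables $(R_f,B_f)$ with $f\not\subseteq U_l$. These variables are independent of $Y_l$ and have the same law under $\mathbb P_0$ and $\mathbb P_1$. So (12) gives, for every $\mathcal D$,
$$\mathbb P_1\{Y\in\mathcal D,\ Y_l\in\mathcal G\}\le2e^b\,\mathbb P_0\{Y\in\mathcal D\}.$$
Summing over $l$ and accounting for the event that no $Y_l$ lies in $\mathcal G$, we get
$$\mathbb P_1\{Y\in\mathcal D\}\le2me^b\,\mathbb P_0\{Y\in\mathcal D\}+(1-1/b)^m.\tag{13}$$

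Take $\mathcal D=\{L_e>K\}$. When $R_e=1$, Bayes' rule gives
$$L_e(y)=\frac{\mathbb P_1(y)}{q\mathbb P_1(y)+(1-q)\mathbb P_0(y)}.$$
Hence $\mathbb P_0(\mathcal D)\le2\mathbb P_1(\mathcal D)/K$. Substituting in (13) yields
$$\mathbb P_0(\mathcal D)\le\mathbb P_1(\mathcal D)\le2e^{-m/b}=n^{-\omega(1)}.$$
The event $\mathcal D$ cannot occur when $R_e=0$. ∎

### C. Bounds on the Eigenvalues

*1) The case $\rho\ge1$.* Here $\kappa=n$ and $K\le\log^{O(1)}n$. For $0\le x\le K$ we have
$$(x-1)^2\le2K(x\log x-x+1).$$
Lemma A.2, the bound $L_e\le n^d$ and (11) therefore give
$$q\operatorname{Trace}(\Sigma)\le2Kq\binom nd\mathbb E[L_e\log L_e]+n^{-\omega(1)}\lesssim Kn^t\log n.$$
The eigenvalue $\lambda_j$ has multiplicity at least $\dim V_j\asymp n^j$. This proves (10).

*2) The case $\rho<1$.* Now $K\rho^r\le\log^{O(1)}n$, and $\kappa\ge1$ means $q\le\rho^r$. Put $Z_e=R_eL_e$. This vanishes unless $e$ is a clique of $\mathbf A^0$.

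Let $|e\cap e'|=i\ge t$. Since $Z_{e'}$ is a function of $Y$,
$$\begin{aligned}\mathbb E[Z_eZ_{e'}]&=q^{-1}\mathbb E[R_eB_eZ_{e'}]\\&\overset{(a)}\le Kq^{-1}\,\mathbb P\{R_eB_e=1,\ e'\text{ is a clique of }\mathbf A^0\}+n^{-\omega(1)}\\&\overset{(b)}\lesssim K\rho^{\,r-\binom it}.\end{aligned}\tag{14}$$
Step (a) is Lemma A.2. For (b), the $r-\binom it$ subsets of $e'$ of size $t$ that are not inside $e$ must be covered by edges other than $e$. Apply (9) with $\delta=0$ and $z=\rho$.

We test $\Sigma$ against $\phi_j$. We have $L-\mathbf 1=Z-R$. The entries of $\phi_j$ sum to zero, so $\mathbb E\langle\phi_j,R\rangle^2=\|\phi_j\|^2/4$. Also, $\phi_j$ is a signed sum of $2^j$ functions $\mathbf 1\{T\subseteq e\}$ with $|T|=j$. By symmetry and (14), for any such $T$,
$$\lambda_j\lesssim1+n^{j-d}\,\mathbb E\Big(\sum_{e\supseteq T}Z_e\Big)^2\lesssim1+K\rho^r\sum_{i=j}^dn^{d-i}\rho^{-\binom it}.$$

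Finally, $q\le n^{t-d}\le\kappa^{t-j}$, and (4) gives
$$qn^{d-i}\rho^{-\binom it}=n^{t-i}\rho^{1-\binom it}\le\kappa^{t-i}\le\kappa^{t-j}\qquad(i\ge j).$$
This proves (10), and with it Theorem 5.1. ∎

## Appendix B: Proof of Technical Lemmas

### A. Proof of Lemma 5.1

The vector $g$ is a signed sum of four vectors of the form
$$h_e=\delta\,\mathbf 1\{w\in e,\ e\setminus\{w\}\subseteq C\},\qquad|C|=s-1,\quad w\notin C.$$
It suffices to treat one of them.

The vector $\mathbf M_jh$ has at most $s^{j-1}$ nonzero entries whose index contains $w$, each at most $\delta s^{d-j}$. It has at most $s^j$ other nonzero entries, each at most $\delta s^{d-1-j}$. Thus
$$\theta_j\|\Pi_jh\|^2\le\|\mathbf M_jh\|^2\le2\delta^2s^{2d-1-j},$$
which proves the first bound.

Let $\mathbf G_j=\mathbf M_j^\top\mathbf M_j/\theta_j$. These matrices commute. Each $\mathbf G_j$ is the identity on $V_j$ and vanishes on $V_i$ for $i>j$. Consequently
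$$\Pi_{\le t}=\mathbf I-\prod_{j=0}^t(\mathbf I-\mathbf G_j).$$
Each $\mathbf G_j$ has nonnegative entries and row sums $O(1)$. Moreover $\|\mathbf G_jh\|_\infty\lesssim\delta k^{j-d}$. Expanding the product proves the second bound. ∎

### B. Proof of Lemma 5.2

*1) Linear test.* Here $\eta=\binom{s-t}{d-t}\delta$ and $\pi=\binom{n-t}{d-t}q+\eta$. Hence
$$N\eta^2/\pi\gtrsim s^{d-1}\delta^2/(k^{d-t}q+\delta).$$
This test is chosen only when $k^{d-t}q\le p+\nu$, so the claim follows.

*2) Clique test.* Here $p+\rho^r<k^{d-t}q=\rho s^{t-d}$. Put $z=\max\{\rho,p^{1/r}\}$. Then $s^{d-t}\delta<\rho\le z$ and $z^r<zs^{t-d}$. In particular,
$$sz^\beta<1.\tag{15}$$
Thus $z=o(1)$ and Lemma A.1 applies. By (9), $\pi\lesssim z^r\le p+\nu$. It remains to show that $\eta\gtrsim\delta$.

For $e\in\mathcal E$ and $T\subseteq e$ with $|T|\ge t$, consider the event that some present edge $f$ has $f\cap e=T$. These events are independent, and they determine whether $e$ is a clique. The clique probability is therefore a multilinear nondecreasing function $F$ of their probabilities.

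Identify $e$ with $[d]$. Let $x$ be the vector of these probabilities for a homogeneous set, and $x'$ the vector for a heterogeneous set. Let $y$ be their coordinatewise maximum. By (8), all coordinates are $o(1)$. So raising the mean of one edge from $q$ to $p$ raises the corresponding coordinate by $(1-o(1))\delta$.

Let $|T|=j$. If $e$ is homogeneous, then $\binom{s-d}{d-j}$ homogeneous edges have trace $T$. If $e$ is heterogeneous, there are at most $\binom{s-j}{d-j}$ such edges, and none when $T$ is heterogeneous. It follows that
$$x_T\gtrsim\delta s^{d-j},\qquad y_T-x_T\lesssim\delta s^{d-j-1},$$
and that $y_T-x'_T\gtrsim\delta s^{d-j}$ for heterogeneous $T$.

By symmetry, $\partial_TF(x)$ depends only on $j$. Call it $b_j$, and put $b_*=\max_jb_js^{d-j}$. Then $b_*\ge b_d=1-o(1)$.

Each $\partial_TF$ is the probability that the event indexed by $T$ is pivotal. On the segment from $x$ to $y$, all coordinates and their complements change by factors $1+o(1)$. So $\partial_TF=(1+o(1))b_j$ there, and
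$$F(y)-F(x)\lesssim\delta b_*/s.$$

A heterogeneous $d$-set has a heterogeneous subset of every size $j\ge2$. Choose one, $T$, whose size attains $b_*$. Lowering that coordinate first and then using monotonicity gives
$$F(y)-F(x')\ge(y_T-x'_T)\,\partial_TF(y)\gtrsim\delta b_*.$$
Since $s\to\infty$, we conclude that $F(x)-F(x')\gtrsim\delta$. ∎

### C. Proof of Lemma 5.3

We use the following inequality of McDiarmid and Reed [11]. Let $G\ge0$ be a function of independent variables, and let $G_f$ be its infimum over the $f$-th variable. Suppose that $G-G_f\le1$ for all $f$ and that $\sum_f(G-G_f)\le aG$, where $a\ge1$. Then
$$\mathbb P\{|G-\mathbb EG|\ge x\}\le2\exp\Big(-\frac{x^2}{2a(\mathbb EG+x)}\Big).\tag{16}$$
For either test, $\mathbb EX(U,S)\le|U|N\pi$ and $\eta\le\pi$.

*1) Linear test.* The variable $X(U,S)$ is a linear combination of the weights with coefficients in $[0,tr]$. Apply (16) to $X(U,S)/(tr)$ with $a=1$.

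*2) Lightness in the clique test.* Put $m=\lceil\log n\rceil$. The Erdős–Rado lemma [12] states that any family of more than $w!(m-1)^w$ sets of size $w$ contains $m$ sets with a common pairwise intersection. So if $S$ is not light, it contains $m$ cliques whose pairwise intersections all equal some set $J$ of size $j$, where $t\le j<d$.

For each such clique $e$, choose a minimal cover of $\binom et\setminus\binom Jt$ by present edges. This cover has at most $r$ members, and each meets $e\setminus J$. An edge meets at most $d$ of the disjoint sets $e\setminus J$. We can therefore select $m'=\lceil m/(rd)\rceil$ pairwise disjoint covers.

For fixed $J$, the expected number of pairs consisting of a set $e$ with $J\subset e\subseteq S$ and a present minimal cover of $\binom et\setminus\binom Jt$ is
$$\lesssim s^{d-j}z^{r-\binom jt}\le(sz^\beta)^{d-j}\le1,$$
by (9), (4) and (15). Disjoint covers are present independently. Hence $m'$ of them occur with probability at most $O(1)^{m'}/m'!=n^{-\omega(1)}$. A union bound over $J$ proves the first claim.

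*3) Concentration in the clique test.* Let $X^\circ$ be the maximum of $\sum_{e\in\mathcal F}|e\cap U|$ over families $\mathcal F$ of cliques in $S$ that cover each $t$-set at most $\Delta$ times. Then $X^\circ\le X(U,S)$, with equality when $S$ is light. Their means therefore differ by $n^{-\omega(1)}$.

The variable $X^\circ$ is nondecreasing in the weights. Fix an optimal family $\mathcal F$. Deleting an edge $f$ destroys a member of $\mathcal F$ only if $f$ was the sole present edge containing one of its $t$-subsets. So each deletion destroys at most $r\Delta$ members, and each member is destroyed by at most $r$ deletions.

It follows that $G=X^\circ/(dr\Delta)$ satisfies the hypotheses of (16) with $a=r$. Applying (16) to a deviation of $|U|N\eta/8$ in $X^\circ$ proves (7). ∎
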